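# Sharp sequence lengths for identifying mixtures of hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three consecutive observations identify a full-rank hidden Markov model (HMM), and $2K-1$ observations identify a mixture of $K$ i.i.d. sources. We determine the corresponding number for mixtures of HMMs and of Markov chains, with no condition relating the components to one another. When transitions are positive, it is exactly $6K-3$ for full-rank HMMs and exactly $4K-2$ for Markov chains and for HMMs with anchor words. For sparse transitions we give exact formulas in terms of the diameter of the transition graph. None of these lengths depends on the number of states. For full-rank HMMs and Markov chains on a finite alphabet, the threshold length already permits estimation from $m$ sequences at the minimax rate $m^{-1/(4K-2)}$.

## 1 Introduction

Collections of sequences often pool several sources whose labels were never recorded. The usual model for such data draws a latent source for each sequence and then runs that source's Markov chain or HMM. It is used to cluster sequences (Smyth, 1997), to describe unobserved types in economic panels (Kasahara and Shimotsu, 2009), and to model the pretraining data of language models (Xie et al., 2022). One can often gather more sequences but not longer ones. So how long must the sequences be for their distribution to determine the $K$ sources?

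Two extreme cases are settled. A mixture of $K$ i.i.d. sources requires exactly $2K-1$ observations (Rabani et al., 2014; Vandermeulen and Scott, 2019). A single full-rank HMM requires three (Hsu et al., 2012; Gassiat et al., 2016). A mixture of HMMs is itself an HMM, but it loses full rank as soon as two components share an emission law. To our knowledge, the exact length has remained open even for mixtures of fully observed Markov chains.

We seek a guarantee with the two features of the i.i.d. theorem:

1. Its assumptions concern one component at a time. Components may be arbitrarily close and may share any of their parameters.
2. Its sequence length cannot be reduced.

Our main result, stated informally, provides both.

**Theorem 1.1.** *Consider mixtures of at most $K$ components, each with a positive initial law and a transition graph of diameter at most $\Delta$.*

1. *For full-rank HMMs, $(\Delta+2)(2K-2)+3$ observations suffice for identification, and in the worst case they are necessary.*
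2. *For Markov chains, and for full-rank HMMs with anchor words, the exact number is $(\Delta+1)(2K-2)+2$.*
3. *On compact classes of stationary full-rank HMMs or Markov chains over a finite alphabet, $m$ sequences of the threshold length give Wasserstein error $O(m^{-1/(4K-2)})$. No longer fixed length improves this rate in the worst case.*

Table 1 lists consequences and extensions. With positive transitions, the length is $2K-1$ times the length for one component. This product rule fails for sparse transitions: one full-rank HMM needs three observations at every diameter, while two need $2\Delta+7$.

| Components | Worst-case length |
|---|---|
| i.i.d. sources (known) | $2K-1$ |
| Markov chains on any space, with positive transition densities and an invariant law | $2(2K-1)$ |
| Full-rank HMMs with positive transitions and anchor words | $2(2K-1)$ |
| Full-rank HMMs with positive transitions | $3(2K-1)$ |
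| Positive Markov chains of order $r$ on at least three symbols | $(r+1)(2K-1)$ |
| Individually generic binary-output HMMs with $n$ states, $K\ge2$ | $\Theta(K\log n)$ |

*Table 1: Number of consecutive observations that identify a mixture of $K$ components.*

Section 2 fixes the model. Section 3 constructs mixtures that short sequences cannot distinguish, and Section 4 gives the matching identification and estimation results. Proofs are in Appendix A.

### 1.1 Related work

**Mixtures without dynamics:** The number $2K-1$ goes back to Teicher (1963) for binomial mixtures. Rabani et al. (2014) established it for discrete sources, and Vandermeulen and Scott (2019) for arbitrary ones. We use two standard devices from this literature: matching moments for lower bounds, and eliminating one component at a time for upper bounds (see also Chen and Moitra, 2019). Heinrich and Kahn (2018) obtained the rate $m^{-1/(4K-2)}$ for strongly identifiable one-parameter families, and Wu and Yang (2020) attained it by moment methods for Gaussian mixtures.

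**Mixtures of Markov chains:** A constant length suffices under rank conditions on the components taken jointly (Kasahara and Shimotsu, 2009; Gupta et al., 2016; Spaeh and Tsourakakis, 2023). Another line of work clusters long trajectories under separation and mixing assumptions (Kausik et al., 2023; Lee et al., 2025). Neither covers arbitrary components at a fixed length.

**Hidden Markov models:** With $n$ states per component, the classical equivalence bound for automata shows that $2Kn-1$ observations determine the law of the whole process (Paz, 1971). Much shorter windows suffice for a generic HMM (Allman et al., 2009; Huang et al., 2016), but a mixture has a block-diagonal transition matrix and is not generic. Somerstep et al. (2025) use anchor words to fix the hidden path and separate transition matrices by their products along a repeated cycle, which requires unbounded length. Our Lemma A.3 also compares path products, but uses each comparison once.

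The closest algebraic result is the direct sum lemma for matrix product states (Pérez-García et al., 2007). It separates $b$ inequivalent blocks, each spanned by words of length $\ell$, at length $3(b-1)(\ell+1)$. That bound is already linear in $b$ and free of the dimension. Our Lemma A.2 spends only $\ell+1$ observations per block, and Section 3 shows that this cost is exact.

## 2 Set up: Mixtures of hidden Markov models

Observations $X_1,X_2,\dots$ take values in a measurable space $\mathcal O$. The *dynamics* $\theta$ of an HMM consist of a finite set $H$ of hidden states, a stochastic matrix $T$ on $H$, and emission laws $(\nu_h)_{h\in H}$ on $\mathcal O$. The first hidden state has law $s$, written as a row vector. Two dynamics are *equivalent* if they differ by a relabeling of hidden states.

A mixture is a list of triples $(w_k,s_k,\theta_k)$ whose weights $w_k$ are positive and sum to one. A sequence is generated by drawing $k$ with probability $w_k$ and running the $k$-th HMM.

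**Goal:** Recover the list, up to order and relabeling, from the law of $(X_1,\dots,X_t)$.

**Assumption 2.1.** *There are at most $K$ components, their dynamics are pairwise inequivalent, and every $s_k$ has positive entries.*

Inequivalence is only a normalization, since components with the same dynamics merge into one by averaging their initial laws. Positivity holds, for example, when an irreducible chain starts from its stationary law.

For an integer $\Delta\ge1$, we say that $T$ has *diameter at most $\Delta$* if every state can reach every other state with positive probability in at most $\Delta$ steps. Positive matrices have diameter at most $1$.

**Example 2.2 (Full-rank HMMs).** The class $\mathcal H_\Delta$ contains the dynamics for which $T$ is invertible with diameter at most $\Delta$ and the laws $\nu_h$ are linearly independent. The emissions may be nonparametric. Different components may have different emissions and different numbers of states.

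**Example 2.3 (Anchor words).** The class $\mathcal A_\Delta\subset\mathcal H_\Delta$ also requires, for each $h$, a set $B_h$ with $\nu_h(B_h)>0$ and $\nu_{h'}(B_h)=0$ for all $h'\ne h$. These sets are unknown and may vary between components.

**Example 2.4 (Markov chains).** The class $\mathcal M_\Delta$ has $H=\mathcal O$, $\nu_h=\delta_h$, and $T$ of diameter at most $\Delta$. Here $T$ may be singular.

For a class $\mathcal C$, let $L(\mathcal C,K)$ be the least $t$ at which any two mixtures from $\mathcal C$ that satisfy Assumption 2.1 and give the same law to $(X_1,\dots,X_t)$ must coincide. For the three classes above, this is a worst case over observation spaces and numbers of states.

## 3 Limits of short sequences

All our lower bounds come from families in which a parameter can affect the data only rarely.

**Proposition 3.1.** *Let $\mathcal O$ be finite. Let $\theta_v\in\mathcal C$, for $v$ in an interval, be pairwise inequivalent dynamics with positive initial laws. If the probability of every string of length $t$ is a polynomial in $v$ of degree at most $2K-2$, then $L(\mathcal C,K)>t$.*

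### 3.1 Full-rank models and Markov chains

In a Markov chain, we place the parameter on a transition that can be taken only once every $\Delta+1$ steps. An HMM can hide it better. We strengthen the correlations into and out of a hidden bit while making the observation of that bit noisier. The two changes cancel in every pair of adjacent observations, so the parameter appears only in one pattern of three.

**Proposition 3.2.** *For all $K,\Delta\ge1$,*
$$L(\mathcal H_\Delta,K)\ge(\Delta+2)(2K-2)+3,\qquad L(\mathcal A_\Delta\cap\mathcal M_\Delta,K)\ge(\Delta+1)(2K-2)+2 .$$
*The examples are stationary and have $2\Delta+4$ and $2\Delta+2$ states, respectively. For $\Delta=1$ their transition matrices are positive.*

### 3.2 Overcomplete models

When there are more hidden states than symbols, it is common to discard an exceptional set of parameters. Doing this for each component separately does not remove the obstruction.

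**Proposition 3.3.** *Let $\mathcal C$ contain a nonempty open set of dynamics with $n\ge2$ hidden states and $\mathcal O=\{0,1\}$. Then $L(\mathcal C,K)\ge(2K-2)\lfloor\log_2n\rfloor+2$.*

## 4 Identification and estimation at the threshold

A *letter* is a bounded measurable function $f$ on $\mathcal O$, and a *word* is a formal product $f_1\cdots f_j$ of letters. Let $\mathcal W_t$ be the space of linear combinations of words of length at most $t$, including the empty word $\varnothing$. Given dynamics $\theta$, write $\nu_hf=\int f\,d\nu_h$ and set
$$D(f)=\operatorname{diag}(\nu_hf)_{h\in H},\qquad A(f)=D(f)T .$$
Extend $A$ multiplicatively and linearly, with $A(\varnothing)=I$. Then
$$\mathbb E\big[f_1(X_1)\cdots f_j(X_j)\big]=s\,A(f_1\cdots f_j)\,\mathbf 1 .$$
Thus each $F\in\mathcal W_t$ defines a statistic of $(X_1,\dots,X_t)$ with expectation $sA(F)\mathbf 1$.

**Definition 4.1.** The class $\mathcal S_\ell$ contains the dynamics for which $T$ is invertible, the emission laws are pairwise distinct, and $A(\mathcal W_\ell)$ contains every $H\times H$ matrix.

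For such dynamics, a block of $\ell+1$ observations can cancel one component while preserving any chosen inequivalent component. Concatenating blocks isolates a single component. In the full-rank case, the first block needs only two observations.

**Proposition 4.2.** *We have $L(\mathcal S_\ell,K)\le2K(\ell+1)-1$. Moreover, $\mathcal H_\Delta\subset\mathcal S_{\Delta+1}$ and*
$$L(\mathcal H_\Delta,K)=(\Delta+2)(2K-2)+3 .$$

If components share their emissions, consecutive blocks can overlap in one observation. Anchor words give the same saving without shared emissions.

**Proposition 4.3.** $L(\mathcal A_\Delta,K)=L(\mathcal M_\Delta,K)=(\Delta+1)(2K-2)+2$.

**Example 4.4 (Chains of order $r$).** A positive chain of order $r$ on a finite alphabet is a chain on $r$-tuples with diameter at most $r$. A string of $t$ symbols contains $t-r+1$ tuples. So $(r+1)(2K-1)$ symbols suffice when the initial laws on tuples are positive.

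This is sharp if $\mathcal O$ contains three symbols $a,b,c$. Take the initial law and all conditional laws to be uniform, except that $b$ and $c$ follow $a^r$ with probabilities $1/|\mathcal O|\pm v$. Each factor that depends on $v$ uses a block $a^rb$ or $a^rc$. These blocks cannot overlap, so Proposition 3.1 applies to every shorter length.

The argument extends to infinite state spaces, where the automata bound is unavailable.

**Proposition 4.5.** *Let $\lambda$ be a $\sigma$-finite measure on $\mathcal O$. Consider Markov chains with positive initial densities, positive jointly measurable transition densities, and an invariant probability law. Identify densities that agree almost everywhere. Then $4K-2$ observations identify every mixture of at most $K$ such chains with distinct transition densities. In the worst case, $4K-3$ do not.*

The argument also matches Proposition 3.3 up to a constant factor for $K\ge2$.

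**Proposition 4.6.** *For each $n\ge2$, there is a proper algebraic subset of the binary-output dynamics with $n$ states whose complement $\mathcal C$ satisfies $L(\mathcal C,K)\le2K(2\lceil\log_2n\rceil+1)-1$.*

The exceptional set here consists of single HMMs. Every mixture of the remaining HMMs is covered, however its components are related.

### 4.1 Convergence of the minimum distance estimator

Let $\mathcal O$ be finite and let $\mathcal C$ be $\mathcal H_\Delta$ or $\mathcal M_\Delta$. Fix a compact set $\Theta\subset\mathcal C$ of dynamics with $n$ hidden states, and start each component from its stationary law. Let $d(\theta,\theta')$ be the largest entrywise difference between $(T,\nu)$ and $(T',\nu')$, minimized over relabelings.

A mixture is now a measure $G=\sum_kw_k\delta_{\theta_k}$ with at most $K$ atoms. Write $P_G$ for its law of $(X_1,\dots,X_t)$, and $W_1$ for the Wasserstein distance induced by $d$.

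**Proposition 4.7.** *If $t\ge L(\mathcal C,K)$, there is a constant $C=C(\Theta,K,\Delta)$ such that all such mixtures satisfy*
$$W_1(G,G')\le C\,\|P_G-P_{G'}\|_1^{1/(2K-1)} .$$

This inequality needs no separation and no lower bound on the weights. Given the empirical law $\hat P$ of $m$ independent sequences, let $\hat G$ minimize $\|P_G-\hat P\|_1$ over mixtures on $\Theta$ with at most $K$ atoms.

**Proposition 4.8.** *For fixed $t\ge L(\mathcal C,K)$,*
$$\sup_G\mathbb E\,W_1(\hat G,G)=O\big(m^{-1/(4K-2)}\big).$$
*Suppose that $\Theta$ contains the family constructed for $\mathcal C$ in Proposition 3.2. Then every estimator has worst-case risk $\Omega(m^{-1/(4K-2)})$ at every fixed $t$, and worst-case risk $\Omega(1)$ when $t<L(\mathcal C,K)$.*

## 5 Conclusion

We have found the exact sequence length that identifies mixtures of full-rank HMMs, anchored HMMs and Markov chains. It is governed by the number of components and the diameter of their transition graphs. For full-rank HMMs and Markov chains, a single additional observation separates non-identifiability from estimation at the minimax rate.

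Three questions remain. Our bounds for overcomplete models differ by a factor of about two for large $K$ and $n$. We have not proved the stability bound for anchored HMMs at their shorter threshold. Finally, the constant in Proposition 4.7 comes from compactness, and we give no efficient algorithm for computing $\hat G$.

## A Proofs

### A.1 Lower bounds

*Proof of Proposition 3.1.* Choose points $v_j=v_0+j\eta$ in the interval, for $0\le j\le2K-1$ and some $\eta>0$. Give $\theta_{v_j}$ the weight $2^{-(2K-2)}\binom{2K-1}{j}$. The even indices form one mixture of $K$ components, and the odd indices form another. The difference between their probabilities for a string is a multiple of a finite difference of order $2K-1$. This vanishes for polynomials of degree at most $2K-2$. ∎

*Proof of Proposition 3.2.* In both constructions, a hidden state is a pair $(z,\sigma)$ consisting of a group $z$ and a sign $\sigma\in\{\pm1\}$. Each group has a level in $\{0,\dots,\Delta\}$, and every level occurs. Fix a stochastic matrix $P$ on the groups such that $P(z,z)>1/2$, and $P(z,z')>0$ exactly when $\operatorname{level}(z')\le\operatorname{level}(z)+1$. For numbers $\rho(z,z')\in[0,1)$, set
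$$T\big((z,\sigma),(z',\sigma')\big)=P(z,z')\,\frac{1+\sigma\sigma'\rho(z,z')}{2}.$$

This matrix has diameter at most $\Delta$ and is positive if $\Delta=1$. Its stationary law is that of $P$ with an independent uniform sign, whatever the value of $\rho$. We use this as the initial law.

On functions that are even in $\sigma$, $T$ acts as $P$, which is invertible by diagonal dominance. On odd functions it acts as the entrywise product $P\circ\rho$. In both constructions $P\circ\rho$ will be a weighted cyclic permutation matrix, so $T$ is invertible. Throughout, $v\in[1/2,3/4]$.

*Markov chains.* The groups are $0,\dots,\Delta$, each equal to its level, and the state is observed. Put $\rho(z,z+1)=1/2$ for $z<\Delta$, put $\rho(\Delta,0)=v$, and put $\rho=0$ otherwise.

The probability of a string is a polynomial in $v$ whose degree is at most the number of steps from group $\Delta$ to group $0$. Returning from $0$ to $\Delta$ takes at least $\Delta$ steps. Hence $2K-1$ such steps require at least $(\Delta+1)(2K-2)+2$ observations. Proposition 3.1 gives the second bound.

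*HMMs.* Add a group $*$ of level $\Delta$. Put
$$\rho(z,z+1)=\tfrac12\quad(0\le z<\Delta),\qquad \rho(\Delta,*)=\rho(*,0)=\sqrt v,$$
and $\rho=0$ otherwise. The state $(z,\sigma)$ emits $(z,\sigma\xi)$, where $\xi$ is an independent sign with mean $\kappa(z)$. Take $\kappa(*)=1/(2\sqrt v)$ and $\kappa(z)=1$ for $z\ne*$. The emissions are linearly independent because $\kappa$ never vanishes. Distinct values of $v$ give inequivalent dynamics because they give distinct values of $\kappa(*)$.

Condition on the observed groups $z_1,\dots,z_t$, whose law does not depend on $v$. The sign $\sigma_1$ is uniform. The products $\sigma_i\sigma_{i+1}$ are independent of it and of each other, with means $\rho(z_i,z_{i+1})$. For $S\subset\{1,\dots,t\}$, the product of the observed signs in $S$ therefore has mean zero if $|S|$ is odd. If $|S|$ is even, its mean is
$$\prod_{i\in S}\kappa(z_i)\prod_{i\in J}\rho(z_i,z_{i+1}),\qquad J=\{i<t:\ |S\cap\{1,\dots,i\}|\text{ is odd}\}.$$

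Suppose this mean is nonzero, and consider a position $i$ with $z_i=*$. It lies in $S$ exactly when one, and only one, of $i-1$ and $i$ lies in $J$. There are three cases.

- If neither lies in $J$, the position contributes the factor $1$.
- If one does, the position and that step contribute $\kappa(*)\sqrt v=1/2$.
- If both do, the two steps contribute $v$, and necessarily $(z_{i-1},z_i,z_{i+1})=(\Delta,*,0)$.

No step is counted twice, because $\rho(*,*)=0$. By Fourier inversion, every string probability is a polynomial in $v$ whose degree is at most the number of occurrences of $(\Delta,*,0)$. Successive occurrences begin at least $\Delta+2$ positions apart. So $2K-1$ occurrences require at least $(\Delta+2)(2K-2)+3$ observations, and Proposition 3.1 applies. ∎

*Proof of Proposition 3.3.* Choose dynamics in the open set with $T$ positive and with distinct emissions. Fix a positive initial law $s$. Write $D_x=D(1_{\{x\}})$ and $j=\lfloor\log_2n\rfloor$, and fix a column vector $\xi\ne0$. Impose on a row vector $\zeta$ the conditions
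$$\zeta\mathbf 1=0,\qquad \zeta D_{x_1}TD_{x_2}\cdots TD_{x_i}\xi=0\quad\big(1\le i<j,\ x\in\{0,1\}^i\big).$$
There are $2^j-1<n$ conditions, so a solution $\zeta\ne0$ exists. For small $v$, the matrices $T_v=T+v\xi\zeta$ give pairwise inequivalent members of $\mathcal C$.

Expand $sD_{x_1}T_v\cdots T_vD_{x_t}\mathbf 1$ in powers of $v$. A term vanishes if two successive factors $\xi\zeta$ are fewer than $j$ transitions apart. Degree $2K-1$ therefore requires at least $(2K-2)j+1$ transitions, that is, $(2K-2)j+2$ observations. Apply Proposition 3.1. ∎

### A.2 Eliminating one component

Primes refer to the dynamics $\theta'$. Members of $\mathcal S_\ell$ have irreducible $T$, since a proper closed set of states would make every $A(F)$ block triangular.

**Lemma A.1.** *Let $\theta,\theta'\in\mathcal S_\ell$. Suppose that $Q\ne0$ satisfies $A'(f)Q=QA(f)$ for all letters $f$. Then, after relabeling, $\theta'=\theta$ and $Q$ is a multiple of $I$.*

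*Proof.* The identity extends to all words. Hence the row space and the column space of $Q$ are each invariant under a full matrix algebra. As in Schur's lemma, $Q$ is square and invertible.

Taking $f=1$ gives $T'Q=QT$. Since $T$ is invertible, it follows that $D'(f)Q=QD(f)$ for all $f$. Equivalently, $Q_{ab}(\nu'_a-\nu_b)=0$ for all $a,b$. The laws $\nu_b$ are distinct, so each row of $Q$ has exactly one nonzero entry.

Relabel so that $Q$ is diagonal and $\nu'=\nu$. Now $T'Q\mathbf 1=Q\mathbf 1$, and irreducibility makes $Q\mathbf 1$ constant. Thus $Q$ is scalar and $T'=T$. ∎

**Lemma A.2.** *Let $\theta,\theta'\in\mathcal S_\ell$ be inequivalent. Let $U$ be a $p\times H'$ matrix such that $UA'(\mathcal W_j)$ contains every $p\times H'$ matrix. For every row vector $u\ne0$ on $H$, there is $F\in\mathcal W_{j+1}$ with*
$$UA'(F)=0\qquad\text{and}\qquad uA(F)\ne0 .$$

*Proof.* Choose a linear map $R:\mathbb R^{p\times H'}\to\mathcal W_j$ with $UA'(R(Y))=Y$. Consider the following elements of $\mathcal W_{j+1}$:
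$$F_0=\varnothing-R(U),\qquad F_{Y,f}=R(Y)f-R\big(YA'(f)\big).\tag{1}$$
Each satisfies $UA'(F)=0$. With $\Phi(Y)=uA(R(Y))$, we also have
$$uA(F_0)=u-\Phi(U),\qquad uA(F_{Y,f})=\Phi(Y)A(f)-\Phi\big(YA'(f)\big).\tag{2}$$

Write $\Phi(Y)=\sum_iY_iQ_i$, where $Y_i$ is the $i$-th row of $Y$. Suppose that all the vectors in (2) vanish. The first identity shows that some $Q_i$ is nonzero. The second gives $Q_iA(f)=A'(f)Q_i$ for all $f$. This contradicts Lemma A.1. ∎

A *path* is a sequence of states $\gamma=(h_0,\dots,h_j)$, and its weight is $T(\gamma)=\prod_iT(h_{i-1},h_i)$. A *bridge* from $x$ to $y$ is a linear combination of paths from $x$ to $y$, possibly of different lengths. Weights extend linearly. They multiply when bridges are joined at a common state.

**Lemma A.3.** *Let $T\ne T'$ be stochastic matrices on $H$, where $T$ has diameter at most $\Delta$.*

1. *From every state $x$, there is a bridge $\beta$ with at most $\Delta+1$ transitions such that $T'(\beta)=0\ne T(\beta)$.*
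2. *Let $u,u'$ be vectors without zero entries. Give paths the weights $u(h_0)T(\gamma)$ and $u'(h_0)T'(\gamma)$. Some combination of paths with at most one transition and a common last state has zero primed weight and nonzero unprimed weight.*

*Proof.* For part 1, choose for each $a$ a path $\gamma_a$ from $x$ to $a$ with at most $\Delta$ transitions and $T(\gamma_a)>0$, taking $\gamma_x=(x)$. For part 2, take $\gamma_a=(a)$. In either case, let $p(a)\ne0$ and $p'(a)$ be the two weights of $\gamma_a$. The function $g=p'/p$ is not identically zero.

For any states $a,b$, let $(\gamma_a,b)$ be $\gamma_a$ followed by $b$, and set
$$\beta_{ab}=p'(b)\,(\gamma_a,b)-p'(a)T'(a,b)\,\gamma_b .$$
Its primed weight is zero. Its unprimed weight is
$$p(a)p(b)\big\{g(b)T(a,b)-g(a)T'(a,b)\big\}.\tag{3}$$
If (3) vanished for all $a,b$, summing the braces over $b$ would give $Tg=g$. Then $g$ would be a nonzero constant, and (3) would give $T=T'$. ∎

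### A.3 Identification

Suppose that two different mixtures agree at length $t$. For each dynamics $\theta_k$ appearing in either one, let $c_k$ be the difference of the corresponding vectors $ws$, counting an absent component as zero. Discard the indices with $c_k=0$. We are left with inequivalent dynamics $\theta_1,\dots,\theta_N$, where $1\le N\le2K$, such that
$$\sum_{k=1}^Nc_kA_k(F)\mathbf 1=0\qquad\text{for all }F\in\mathcal W_t.\tag{4}$$
If $N=2K$, the mixtures share no dynamics. Each $c_k$ is then entrywise positive or entrywise negative. We will contradict (4) by finding an $F$ for which only the first term is nonzero.

*Proof of Proposition 4.2.* First consider $\mathcal S_\ell$, and start from $u=c_1$. For $k=2,\dots,N$, apply Lemma A.2 to $\theta_1,\theta_k$ with $U=I$ and $j=\ell$. This gives $F_k\in\mathcal W_{\ell+1}$ with $A_k(F_k)=0$. Replace $u$ by the nonzero vector $uA_1(F_k)$ and continue.

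At the end, choose $E\in\mathcal W_\ell$ with $uA_1(E)\mathbf 1\ne0$. Then $F_2\cdots F_NE$ contradicts (4). Its length is at most $(2K-1)(\ell+1)+\ell$.

Now let $\theta\in\mathcal H_\Delta$. Linear independence gives letters $e_h$ with $\nu_{h'}e_h=1\{h=h'\}$. For a path $\gamma=(h_0,\dots,h_j)$, put $[\gamma]=e_{h_0}\cdots e_{h_j}$. Then
$$A([\gamma])=T(\gamma)\,E_{h_0h_j}T,\tag{5}$$
where $E_{ab}$ is a matrix unit. Since $T$ is invertible with diameter at most $\Delta$, the matrices (5) with $j\le\Delta$ span all matrices. Thus $\theta\in\mathcal S_{\Delta+1}$.

In this class each elimination costs $\Delta+2$ letters. The final factor $E$ can be a single letter $e_h$, because $uA_1(e_h)\mathbf 1=u(h)$. If $N\le2K-1$, the total length is at most $(\Delta+2)(2K-2)+1$.

If $N=2K$, then $c_2$ has no zero entries. Applied to the dual letters of $\theta_2$, the map $f\mapsto c_2A_2(f)$ yields nonzero multiples of all rows of $T_2$, so it is onto. The first elimination can therefore use Lemma A.2 with $U=c_2$ and $j=1$. The total length is at most $2+(\Delta+2)(2K-2)+1$.

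Proposition 3.2 supplies the matching lower bound. ∎

*Proof of Proposition 4.3.* Number the components so that the span of the emission laws of $\theta_1$ has the largest dimension. Let $\mathcal E$ be the set of components with the same emission laws as $\theta_1$, and align their labels. For Markov chains, $\mathcal E$ contains every component.

*Step 1: components outside $\mathcal E$.* This step is needed only for $\mathcal A_\Delta$. If $\mu=\sum_h\alpha_h\nu_h$ is a probability law, then $\alpha_h=\mu(B_h)/\nu_h(B_h)\ge0$. So the $\nu_h$ are the extreme points of the set of probability laws in their span. In particular, the span determines them.

By maximality of the dimension, the span for $k\notin\mathcal E$ cannot contain the span for $\theta_1$. Hence there are a letter $f$ and a state $h$ with $D_k(f)=0$ and $D_1(f)_{hh}\ne0$.

Let $u\ne0$ be the current vector of component 1, initially $c_1$. Choose a path $(h_0,\dots,h_j)$ of positive $T_1$-weight with $u(h_0)\ne0$, $h_j=h$ and $j\le\Delta$. The word $F_k=e_{h_0}\cdots e_{h_{j-1}}f$ satisfies $A_k(F_k)=0$. It also satisfies $uA_1(F_k)\ne0$, because $uA_1(F_k)T_1^{-1}$ is nonzero at $h$.

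Each such elimination costs at most $\Delta+1$ letters. If $N=2K$, the first costs one letter, since we can take $h_0=h$.

*Step 2: components in $\mathcal E$.* Let $u_k$ be their vectors after Step 1. These components share the letters $e_h$, so (5) gives
$$u_kA_k([\gamma])\mathbf 1=u_k(h_0)T_k(\gamma).$$
Start at a state $x$ with $u_1(x)\ne0$. For each $k\in\mathcal E\setminus\{1\}$ in turn, append a bridge from Lemma A.3(1) with zero $T_k$-weight and nonzero $T_1$-weight. The resulting combination of words isolates component 1. Its length is at most $1+(\Delta+1)(|\mathcal E|-1)$.

*Total length.* There are three cases.

- If $N\le2K-1$, the total is at most $(\Delta+1)(2K-2)+1$.
- If $N=2K$ and Step 1 is nonempty, it is at most $(\Delta+1)(2K-2)+2$.
- If $N=2K$ and Step 1 is empty, begin Step 2 with Lemma A.3(2), applied to $c_1,c_2$. This eliminates component 2 in two letters and ends at a single state. The remaining bridges bring the total to at most $(\Delta+1)(2K-2)+2$.

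Proposition 3.2 again gives equality. ∎

*Proof of Proposition 4.5.* Let $q_k$ be the transition densities, and define signed initial densities $c_k$ as above. Say that functions $u_1,\dots,u_N$ satisfy $(R_j)$ if, for every $0\le i\le j$,
$$\sum_ku_k(x_0)\,q_k(x_0,x_1)\cdots q_k(x_{i-1},x_i)=0\qquad\text{almost everywhere.}$$
The $c_k$ satisfy $(R_{4K-3})$.

We first show that, for $l\ne1$, no positive function $g$ satisfies
$$g(y)q_1(z,y)=g(z)q_l(z,y)\qquad\text{almost everywhere.}\tag{6}$$
Integrating (6) would give $\int q_1(z,y)g(y)\,d\lambda(y)=g(z)$. Let $\psi(a)=a/(1+a)$, which is bounded and strictly concave. Unless $g$ is constant, Jensen's inequality gives $\int q_1(z,y)\psi(g(y))\,d\lambda(y)<\psi(g(z))$ for almost every $z$. The invariant law of $q_1$ has a density, and integrating against it makes the two sides equal. So $g$ is constant and $q_l=q_1$, a contradiction.

Now suppose that the $u_k$ satisfy $(R_j)$, with $j\ge2$ and $u_1\not\equiv0$. For fixed $x,z$, define
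$$\tilde u_k(y)=u_k(x)\big\{q_l(x,y)\,q_k(x,z)q_k(z,y)-q_l(x,z)q_l(z,y)\,q_k(x,y)\big\}.$$
The factors involving $q_l$ do not depend on $k$. By Fubini's theorem, the $\tilde u_k$ therefore satisfy $(R_{j-2})$ for almost every $(x,z)$. Also $\tilde u_l=0$, and components that were already zero stay zero.

If $\tilde u_1$ vanished for almost every $(x,z)$, then (6) would hold with $g=q_l(x,\cdot)/q_1(x,\cdot)$ for some $x$. So we can eliminate component $l$ and preserve component 1 at a cost of two transitions.

When $N=2K$, the first elimination can instead use
$$\tilde u_k(y)=c_l(y)\,c_k(z)q_k(z,y)-c_l(z)q_l(z,y)\,c_k(y).$$
This costs one transition. It preserves component 1 for some admissible $z$, since otherwise (6) holds with $g=|c_l/c_1|$.

In both cases, at most $4K-3$ transitions eliminate all components but the first. This contradicts $(R_0)$. The four-state example in Proposition 3.2 shows sharpness. ∎

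*Proof of Proposition 4.6.* Let $\ell=2\lceil\log_2n\rceil$. We use the following theorem of Klep and Špenko (2016): if $2^d\ge n$, then for all pairs of real $n\times n$ matrices outside a proper algebraic subset, the products of length $2d$ span all $n\times n$ matrices.

Take $T$ positive, stochastic and invertible. Take $D$ diagonal with distinct entries in $(0,1)$. By the theorem, there is a pair $(B_0,B_1)$ arbitrarily close to $((I-D)T,DT)$ whose products of length $\ell$ span.

Put $B=B_0+B_1$. A conjugation close to the identity makes $B_1B^{-1}$ diagonal with entries in $(0,1)$ and keeps $B$ positive. Next, conjugate by the diagonal matrix of the Perron vector of $B$ and divide the pair by the Perron root. This makes $B$ stochastic and leaves $B_1B^{-1}$ unchanged. These operations preserve spanning, so some binary-output HMM has spanning products of length $\ell$.

Consequently, some $n^2\times n^2$ minor of the matrix of these products is a nonzero polynomial in the HMM parameters. Multiply it by $\det T\prod_{a<b}(\nu_a(\{1\})-\nu_b(\{1\}))$. Outside the zero set of the product, the dynamics belong to $\mathcal S_\ell$. Apply Proposition 4.2. ∎

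### A.4 Estimation

In the next two lemmas and in the proof of Proposition 4.7, constants $c,C>0$ depend only on $\Theta,K,\Delta$ and may change from line to line. It suffices there to take $t=L(\mathcal C,K)$. Vectors have the Euclidean norm, and matrices have the operator norm.

Expand $F\in\mathcal W_t$ in words of indicator letters, and let $\|F\|$ be the sum of the absolute coefficients. This norm is submultiplicative and bounds the statistic defined by $F$. After optimal relabeling,
$$\|A(F)-A'(F)\|\le C\|F\|\,d(\theta,\theta').\tag{7}$$

We use two consequences of irreducibility and compactness. The stationary law $s(\theta)$ is Lipschitz on $\Theta$, with entries at least $c$. Also, every vector $g$ lies within $C\|Tg-g\|$ of a constant vector.

**Lemma A.4.** *Let $\theta,\theta'\in\Theta$.*

1. *If $\Theta\subset\mathcal H_\Delta$, then Lemma A.2, with $(U,j)=(I,\Delta+1)$ or $(s(\theta'),1)$, holds with $\|F\|\le C$ and $\|uA(F)\|\ge c\,d(\theta,\theta')\|u\|$.*
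2. *If $\Theta\subset\mathcal M_\Delta$, then Lemma A.3, with $u=s(\theta)$ and $u'=s(\theta')$ in its second part, holds with coefficients bounded by $C$ and unprimed weight at least $c\,d(\theta,\theta')$ in absolute value.*

*Proof.* For part 1, we first claim that every $Q$ with $\|Q\|=1$ satisfies
$$d(\theta,\theta')\le C\delta,\qquad\text{where }\ \delta=\max_{x\in\mathcal O}\big\|A'(1_{\{x\}})Q-QA(1_{\{x\}})\big\|.\tag{8}$$
Otherwise there is a convergent sequence of triples $(\theta,\theta',Q)$ along which $\delta/d(\theta,\theta')\to0$. By Lemma A.1, after relabeling, $\theta$ and $\theta'$ have the same limit and $Q$ tends to $\pm I$.

Summing over $x$ gives $T'Q-QT=O(\delta)$. Since $T^{-1}$ is bounded, it follows that $Q_{ab}(\nu'_a-\nu_b)=O(\delta)$. For $a\ne b$, this gives $Q_{ab}=O(\delta)$. For $a=b$, it gives $\nu'_a-\nu_a=O(\delta)$.

Also $(T'-I)Q\mathbf 1=O(\delta)$, so $Q$ is within $O(\delta)$ of a scalar matrix. That scalar tends to $\pm1$, and hence $T'-T=O(\delta)$. Thus $d(\theta,\theta')=O(\delta)$, a contradiction. This proves (8).

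In the proof of Lemma A.2, take $R$ to be the pseudoinverse of $F\mapsto UA'(F)$. It has norm at most $C$, because these maps form a compact family of surjections. Let $\|u\|=1$. Let $\delta_0$ be the largest norm in (2) as $Y$ ranges over matrix units and $f$ over indicators. The corresponding elements (1) have norm at most $C$.

If $\delta_0\ge1/2$, we are done because $d\le1$. Otherwise $\|\Phi(U)\|\ge1/2$, so some $Q_i$ has norm at least $c$. Applying (8) to $Q_i/\|Q_i\|$ gives $d(\theta,\theta')\le C\delta_0$.

For part 2, compactness lets us choose the paths in Lemma A.3 with $p(a)\ge c$. Let $\delta_0$ be the largest absolute value of the braces in (3). Then $\|Tg-g\|\le C\delta_0$, so $g$ is within $C\delta_0$ of a constant. In the first case $g(x)=1$, and in the second $\sum_au(a)g(a)=1$. So $g=\mathbf 1+O(\delta_0)$, and the braces give $T-T'=O(\delta_0)$. ∎

The next lemma localizes a statistic near one component, with control over its values on nearby components.

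**Lemma A.5.** *Let $\theta_1,\dots,\theta_N\in\Theta$ be inequivalent, with $N\le2K$, and write $d_{kl}=d(\theta_k,\theta_l)$. For every $i$ and $r\in(0,1]$, there is $F\in\mathcal W_t$ with $\|F\|\le Cr^{-(2K-1)}$ whose expectations $b(k)=s(\theta_k)A_k(F)\mathbf 1$ satisfy*
$$b(i)=1,\qquad b(l)=0\ \text{ if }d_{il}\ge r,\qquad |b(k)-b(k')|\le C\,d_{kk'}/r .$$

*Proof.* Call $l$ *far* if $d_{il}\ge r$, and *near* otherwise.

Suppose first that $2K-1$ indices are far. Run the $N=2K$ construction of Proposition 4.2 or 4.3, using the stationary laws as initial vectors and $i$ as the preserved component. By Lemma A.4, this gives an element of norm at most $C$ whose expectation has absolute value at least $cr^{2K-1}$ at $i$ and is zero elsewhere. After rescaling, $b$ is the indicator of $i$. It has Lipschitz constant at most $1/r$.

Now suppose that at most $2K-2$ indices are far, and consider $\mathcal H_\Delta$. Eliminate the far indices in turn, always with $U=I$. Rescale each $F_l$ so that it preserves the norm of the current vector of component $i$. Lemma A.4 gives
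$$A_l(F_l)=0,\qquad \|F_l\|\le C/d_{il}\le C/r .$$
Append one letter of bounded norm to make $b(i)=1$. The product has length at most $(\Delta+2)(2K-2)+1\le t$ and has the required norm.

By (7), $\|A_k(F_l)\|\le Cd_{kl}/d_{il}$. This is at most $C$ when $k$ is near, since then $d_{kl}\le2d_{il}$. If $k$ and $k'$ are both near, telescoping the product and using (7) gives $|b(k)-b(k')|\le Cd_{kk'}/r$. If $k$ is near and $l$ is far, the factor $A_k(F_l)$ gives $|b(k)-b(l)|=|b(k)|\le Cd_{kl}/r$. If both are far, the difference is zero.

For $\mathcal M_\Delta$, join bridges $\beta_l$ starting at a state $x$, scaled so that $T_i(\beta_l)=1$ and $T_l(\beta_l)=0$. Their coefficients are at most $C/d_{il}$. After normalizing,
$$b(k)=\frac{s(\theta_k)(x)}{s(\theta_i)(x)}\prod_{l\text{ far}}T_k(\beta_l).$$
The same estimates apply to these scalar factors. ∎

*Proof of Proposition 4.7.* List the atoms of $G$ and $G'$ as $\theta_1,\dots,\theta_N$, choosing each to be as far as possible from its predecessors. For $i\ge2$, let $r_i=\min_{k<i}d_{ik}$, so that $1\ge r_2\ge r_3\ge\cdots$. Let $b_i$ be the function from Lemma A.5 for $(i,r_i)$. With $\tau=\|P_G-P_{G'}\|_1$,
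$$\Big|\int b_i\,d(G-G')\Big|\le C\tau\,r_i^{-(2K-1)} .$$

Fix $\varepsilon>0$ and a 1-Lipschitz function $\varphi$ on the atoms. Put $\varphi_1=\varphi-\varphi(\theta_1)$. For as long as $r_i\ge\varepsilon$, define
$$\varphi_i=\varphi_{i-1}-\varphi_{i-1}(\theta_i)\,b_i .$$
By induction, $\varphi_i$ vanishes at $\theta_1,\dots,\theta_i$. Hence $|\varphi_{i-1}(\theta_i)|\le r_i\operatorname{Lip}(\varphi_{i-1})$, and Lemma A.5 gives $\operatorname{Lip}(\varphi_i)\le(1+C)\operatorname{Lip}(\varphi_{i-1})$.

There are fewer than $2K$ steps, so all these Lipschitz constants are bounded. The last function vanishes on an $\varepsilon$-net of the atoms, so it is bounded by $C\varepsilon$. Therefore
$$\Big|\int\varphi\,d(G-G')\Big|\le C\varepsilon+C\tau\sum_{i:\,r_i\ge\varepsilon}r_i^{-(2K-2)}\le C\big(\varepsilon+\tau\varepsilon^{-(2K-2)}\big).$$
Take $\varepsilon=\tau^{1/(2K-1)}$, or let $\varepsilon\to0$ if $\tau=0$. Kantorovich–Rubinstein duality completes the proof. ∎

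*Proof of Proposition 4.8.* By the definition of $\hat G$,
$$\mathbb E\|P_{\hat G}-P_G\|_1\le2\,\mathbb E\|\hat P-P_G\|_1\le2\sqrt{|\mathcal O|^t/m}.$$
Proposition 4.7 and Jensen's inequality give the upper bound.

For the lower bounds, constants may also depend on $t$. Use the family from Proposition 3.2, with $v_j=1/2+j\eta$ and $0<\eta\le1/(8K)$. Let $G,G'$ be the even and odd mixtures from Proposition 3.1. The emissions of distinct states are uniformly separated along the family, so a nontrivial relabeling incurs a distance of at least $c$. It follows that $d(\theta_v,\theta_{v'})\ge c|v-v'|$, and hence $W_1(G,G')\ge c\eta$.

Each string probability is a polynomial in $v$. On $[1/2,3/4]$, it is either identically zero or bounded away from zero. Its finite difference of order $2K-1$ is $O(\eta^{2K-1})$. Thus
$$\chi^2(P_G,P_{G'})\le C\eta^{4K-2}.$$
Take $\eta$ to be a small constant times $m^{-1/(4K-2)}$. The laws of $m$ independent sequences are then within total variation distance $1/2$, and Le Cam's two-point bound gives risk at least $c\eta$.

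If $t<L(\mathcal C,K)$, then $P_G=P_{G'}$ already for $\eta=1/(8K)$. The worst-case risk is then at least $W_1(G,G')/2\ge c$ for every $m$. ∎
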